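# When Does Structural Double Robustness Survive Nonlinear and Time-Varying Effects?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regressing an outcome change on a treatment change recovers a constant effect if a time-constant confounder is additive in either the treatment or the outcome equation (Huber, 2026). The regression loses this double robustness once effects vary over time or with the dose. This paper asks whether the loss is unavoidable. Consider two periods with arbitrary smooth, period-specific dose-response functions. Under a relevance condition, the two additive models can fit the same data and disagree about the effect if and only if a weighted arithmetic or exponential mean of the two treatments is independent of the treatment change. This criterion involves treatment data only. Among serially independent treatment shocks, it singles out the normal and log-gamma distributions. For linear effects, a pairwise instrumental-variables condition identifies both period-specific slopes whenever doubly robust identification is possible. A third period removes all exceptional cases. If dose-response functions also differ across units, the models can disagree in non-exceptional two-period designs, but a third period with independent shocks restores agreement.

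## 1 Introduction

Panel data offer two ways of removing a time-constant confounder. One can difference it out of the outcome, as in difference-in-differences (DiD), or out of the treatment. Each route needs the confounder to be additive in the equation being differenced, and researchers seldom know which equation has this property. Huber (2026, Proposition 5) shows that they need not know if the effect is linear and constant over time. The two-way fixed effects (TWFE) regression is then consistent under either route. He calls this a structural form of double robustness (DR), and shows that TWFE loses it when effects vary over time or with the treatment level.

That finding concerns one regression. It leaves open whether a better method could be consistent under both routes. The obstacle to any such method would be a distribution of the data that both routes explain exactly, with different causal effects. This paper determines when such distributions exist.

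The main result, Proposition 3, allows an arbitrary smooth dose-response function in each of two periods and arbitrary serial dependence of the treatment shocks. Given a relevance condition, the routes can disagree only if the treatment change is independent of one of the means

$$(1-w)D_0+wD_1\qquad\text{or}\qquad \theta^{-1}\log\big((1-w)e^{\theta D_0}+we^{\theta D_1}\big).$$

Conversely, any such independence produces disagreement, which is linear or exponential in the dose and can be arbitrarily large. For all other treatment distributions, not knowing the route leaves the identified set unchanged.

The proof rests on a restriction that both routes imply. Two randomly drawn units have exchangeable residual changes, given their treatment changes and the *sum* of their treatment levels. TWFE uses one moment of this restriction. Further moments repair Huber's counterexample unless its shocks are normal. We also show that a third period eliminates the exceptional cases, and we examine unit-specific effects.

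Besides Huber (2026), the closest studies are Arkhangelsky and Imbens (2022) and Arkhangelsky, Imbens, Lei, and Luo (2024). They obtain DR for weighted averages of heterogeneous effects, using a known sufficient statistic for the confounder or a model of the assignment probabilities. We use neither, and our target is the dose-response function of a given period. Lewbel, Choi, and Zhou (2023) develop DR estimation from two competing sets of moment conditions. Argañaraz, de Chaisemartin, and Lei (2026) derive the bias of first-difference regressions under time-varying effects and correct it under a conditional randomization assumption. The exceptional role of normality in our linear results parallels Reiersøl (1950), and the resulting instruments resemble those of Lewbel (1997, 2012). To our knowledge, the designs in which the two additive routes conflict have not been characterized before.

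Section 2 sets out the framework and Section 3 constructs the conflicts. Section 4 shows that there are no others. Section 5 considers a third period and unit-specific effects, and Section 6 concludes.

## 2 Causal Framework and Estimands

We observe real-valued treatments $D=(D_0,\dots,D_T)$ and outcomes $Y_0,\dots,Y_T$. Let $\nabla$ denote a first difference and let $Z=(\nabla D_1,\dots,\nabla D_T)$. We call the distribution of $D$ the *design*. All statements can be read within a cell of pre-treatment covariates, which we suppress. Until Proposition 6, potential outcomes are

$$Y_t(d)=m_t(d)+\eta_t,\qquad Y_t=Y_t(D_t),\tag{1}$$

where $m_t$ is twice continuously differentiable and $m_t(0)=0$. The functions $m_t$ need not be related across periods. They determine the effect of any treatment change $a$, which is $E[m_t(D_{t-1}+a)-m_t(D_{t-1})]$.

The researcher believes that at least one of the following two assumptions holds.

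**Assumption 1** (Route (i), additive treatment equation). $D_t=U+W_t$ for all $t$, and $(U,\eta_0,\dots,\eta_T)\perp(W_0,\dots,W_T)$.

**Assumption 2** (Route (ii), additive outcome equation). $\eta_t=U+V_t$ for all $t$, and $(V_0,\dots,V_T)\perp(U,D)$. The characteristic function of each $V_t-V_s$ vanishes on no interval.

Route (i) lets the confounder $U$ affect the outcome nonlinearly and differently in each period. Route (ii) lets it affect the treatment in any way. Neither restricts the serial dependence of the treatment shocks.

Huber imposes the independence conditions period by period, whereas ours are joint. To cover his setting, we also use *weak forms* of the routes, in which the $\eta_t$ are integrable. The weak form of route (i) keeps $D_t=U+W_t$ and requires $(U,\eta_t)\perp(W_0,\dots,W_T)$ for each $t$ separately. The weak form of route (ii) only requires that $E[\eta_t-\eta_s\mid D]$ is constant. All our results for linear effects hold under the weak forms.

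**Assumption 3** (Support). Every Borel subset of $\mathbb R^{T+1}$ with positive Lebesgue measure has positive probability under the design.

Assumption 3 is maintained throughout. It permits a mass of units whose treatment does not change. The next assumption is imposed only where stated.

**Assumption 4** (Relevance in period $t$). No nonconstant continuous function $b$ satisfies $b(D_t)\perp Z$.

A *structure* consists of response functions and a joint distribution of treatments and unobservables. Two structures are *equivalent* if they generate the same distribution of the observed data. We say that the routes **agree** on $m_t$ at a design if any route (i) structure with this design and any equivalent route (ii) structure have the same $m_t$. Otherwise they **conflict**.

If the routes conflict, no estimator is consistent under both. If they agree, the identified set under "(i) or (ii)" equals the identified set of a researcher who is told the true route. Indeed, either the other route cannot generate the data, or both routes give the same single function. Agreement is therefore DR at the level of identification.

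We will repeatedly use the following fact:

$$A\perp Z\ \text{ and }\ A+g(Z)\perp Z\quad\Longrightarrow\quad g(Z)\text{ is almost surely constant.}\tag{2}$$

It holds because distinct translates of a probability distribution are distinct.

## 3 Designs in Which the Routes Conflict

Let $T=1$, so that $Z=D_1-D_0$. Put $\psi_\theta(d)=(e^{\theta d}-1)/\theta$ and $\psi_0(d)=d$. For $\theta=0$ and $w\in\mathbb R$, or for $\theta\ne0$ and $w\in(0,1)$, define the mean $M_{\theta,w}$ by

$$\psi_\theta(M_{\theta,w})=(1-w)\psi_\theta(D_0)+w\psi_\theta(D_1).\tag{3}$$

These are weighted versions of the translation-equivariant means of Nagumo (1930). If $D_t$ is a log price, $M_{\theta,w}$ is the log of a CES index of the two prices. Solving (3) gives

$$M_{\theta,w}=D_0+\kappa_{\theta,w}(Z),\qquad \kappa_{\theta,w}(z)=\theta^{-1}\log(1-w+we^{\theta z}),\qquad\kappa_{0,w}(z)=wz.\tag{4}$$

We call the design **exceptional** if $M_{\theta,w}\perp Z$ for some such pair with $w\notin\{0,1\}$.

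**Proposition 1** (Conflict). *Suppose $M_{\theta,w}\perp Z$. For any $m_0^{\mathrm i},m_1^{\mathrm i}$ and any $c\in\mathbb R$, there is a route (i) structure with these response functions and an equivalent route (ii) structure with*

$$m_1^{\mathrm{ii}}-m_1^{\mathrm i}=cw\,\psi_\theta,\qquad m_0^{\mathrm{ii}}-m_0^{\mathrm i}=-c(1-w)\,\psi_\theta.\tag{5}$$

*Proof.* Write $M=M_{\theta,w}$. Let $V_0,V_1$ be independent standard normal variables, independent of $D$, and set

$$Y_0=m_0^{\mathrm i}(D_0)-c\,\psi_\theta(M)+V_0,\qquad Y_1=m_1^{\mathrm i}(D_1)+V_1.$$

By (4), both $W_t=D_t-M$ are functions of $Z$. Hence route (i) holds with confounder $M$. By (3), the same outcomes satisfy

$$Y_t=m_t^{\mathrm{ii}}(D_t)-cw\,\psi_\theta(D_1)+V_t,\qquad t=0,1.$$

This is route (ii) with confounder $-cw\,\psi_\theta(D_1)$. ∎

Since $c$ is arbitrary, the two routes can give opposite signs to the marginal effect at any chosen dose.

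Whether a design is exceptional can be checked without outcome data. If $D_0$ is integrable, the condition says that $E[D_0\mid Z]$ equals a constant minus $\kappa_{\theta,w}(Z)$, with a residual that is independent of $Z$. The pair $(\theta,w)$ is unique by (2), because $\kappa_{\theta,w}'(0)=w$ and $\kappa_{\theta,w}''(0)=\theta w(1-w)$. The random walk of Huber's Model A has $D_0\perp Z$. It is the boundary case $w=0$, and by (2) it is not exceptional.

**Example 1** (Serially independent shocks). Let $D_t=U+W_t$, where $U,W_0,W_1$ are independent, the shocks are nondegenerate, and the characteristic function of $U$ vanishes on no interval. Then $M_{\theta,w}$ equals $U$ plus the same mean of $(W_0,W_1)$. After cancelling the characteristic function of $U$, the design is exceptional exactly when this mean of the shocks is independent of $W_1-W_0$.

Two classical theorems now apply.

- If two linear forms in independent variables are independent and all their coefficients are nonzero, the variables are normal (Darmois–Skitovich; see Kagan, Linnik, & Rao, 1973). This covers $\theta=0$.
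- The sum and the ratio of two independent, positive, nondegenerate variables are independent if and only if both are gamma with a common scale (Lukacs, 1955). Applied to $(1-w)e^{\theta W_0}$ and $we^{\theta W_1}$, this covers $\theta\neq0$.

Any two normal variances or gamma scales can be matched by a suitable $w\in(0,1)$. The design is therefore exceptional if and only if both shocks are normal, or both $e^{\theta W_t}$ are gamma for a common $\theta\ne0$.

## 4 Double Robustness with Two Periods

We continue with $T=1$. Draw a second, independent unit, mark its variables with a tilde, and let

$$C=(D_0+\tilde D_0,\ Z,\ \tilde Z).$$

Call a unit-level variable $R$ *pair-symmetric* if $(C,R,\tilde R)$ and $(C,\tilde R,R)$ have the same distribution. Comparing pairs of units is a familiar device (Honoré & Powell, 1994). The point here is that the sum of their treatment levels can be held fixed, although each level is confounded.

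**Proposition 2** (A restriction shared by both routes). *Under either route, $\nabla\eta_1$ is pair-symmetric. Under either weak form, $E[\nabla\eta_1-\nabla\tilde\eta_1\mid C]=0$.*

*Proof.* Under route (i), exchange $(U,\eta_0,\eta_1)$ with $(\tilde U,\tilde\eta_0,\tilde\eta_1)$ and leave the treatment shocks in place. This preserves the joint distribution. It also leaves $C$ unchanged, since $C$ involves the confounders only through $U+\tilde U$. Under the weak form, the same exchange applied to $(U,\eta_t)$ gives $E[\eta_t-\tilde\eta_t\mid C]=0$ for each $t$.

Under route (ii), the two residual changes are i.i.d. and independent of $(D,\tilde D)$. Under its weak form, they have the same constant mean given $(D,\tilde D)$. ∎

The main result shows that this restriction leaves essentially no conflicts beyond those of Proposition 1.

**Proposition 3** (Characterization of structural double robustness).

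*(a) Take equivalent route (i) and route (ii) structures, and let $b_t=m_t^{\mathrm{ii}}-m_t^{\mathrm i}$. Then one of the following holds:*

1. *One of $b_0,b_1$ is zero, and the other satisfies $b_t(D_t)\perp Z$.*
2. *The design is exceptional with parameters $(\theta,w)$, and (5) holds for some $c\neq0$.*

*(b) Under Assumption 4 for period 1, the routes agree on $m_1$ if and only if the design is not exceptional.*

*Proof.* *Step 1: removing the outcome noise.* Let $R$ and $\varepsilon$ be the residual changes of the route (i) and route (ii) structures. Both are functions of the observed data, and

$$R=\varepsilon+B,\qquad B=b_1(D_1)-b_0(D_0).$$

Since $\varepsilon\perp D$, its characteristic function $\phi$ satisfies

$$E\big[e^{i(\tau^\top C+rR+\tilde r\tilde R)}\big]=\phi(r)\phi(\tilde r)\,E\big[e^{i(\tau^\top C+rB+\tilde r\tilde B)}\big].$$

The left side is symmetric in $(r,\tilde r)$ by Proposition 2. The factor $\phi(r)\phi(\tilde r)$ is symmetric and nonzero on a dense set. By continuity, the last expectation is symmetric everywhere, so $B$ is pair-symmetric. In particular, $(Z,B)$ has the distribution of $(Z,\tilde B)$, which means $B\perp Z$.

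If one of the $b_t$ is zero, this gives the first alternative. Suppose from now on that neither is zero.

*Step 2: the form of the discrepancy.* We have $B=\beta(D_0,Z)$ with $\beta(x,z)=b_1(x+z)-b_0(x)$. Proposition 7 in Appendix A shows that pair symmetry forces $\beta_{xz}\beta_x=\beta_z\beta_{xx}$ on $\mathbb R^2$. Substituting the derivatives yields

$$b_0''(d_0)\,b_1'(d_1)=b_0'(d_0)\,b_1''(d_1)\qquad\text{for all }d_0,d_1.\tag{6}$$

Choose $d_1$ with $b_1'(d_1)\neq0$ and put $\theta=b_1''(d_1)/b_1'(d_1)$. Then $b_0''=\theta b_0'$. As $b_0(0)=0$, this gives $b_0=c_0\psi_\theta$ with $c_0\ne0$. Because $b_0'$ never vanishes, (6) also gives $b_1''=\theta b_1'$, so $b_1=c_1\psi_\theta$ with $c_1\neq0$.

*Step 3: the design.* If $\theta=0$, then $c_0\neq c_1$, since otherwise $B=c_1Z$ would not be independent of $Z$. If $\theta\ne0$, then

$$\theta B+c_1-c_0=e^{\theta D_0}\big(c_1e^{\theta Z}-c_0\big).$$

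The sign of this quantity is a function of $B$ and also a function of $Z$. By independence it is almost surely constant. Under Assumption 3, this requires $c_0c_1<0$.

In both cases put $c=c_1-c_0\neq 0$ and $w=c_1/c$. Then $w\notin\{0,1\}$, and $w\in(0,1)$ if $\theta\neq0$. Equation (5) holds, and (3) gives $B=c\,\psi_\theta(M_{\theta,w})$. Since $\psi_\theta$ is injective and $B\perp Z$, we obtain $M_{\theta,w}\perp Z$. This proves (a).

For (b), Assumption 4 forces $b_1=0$ in the first alternative. A conflict on $m_1$ therefore requires an exceptional design. Proposition 1 gives the converse. ∎

Two consequences follow. First, suppose the response is nonlinear but the same in both periods. Then $b_0=b_1$, the second alternative is impossible, and the first gives $b_0=b_1=0$. The routes thus agree at every design, so nonlinearity alone never causes a conflict.

Second, agreement yields point identification whenever each route identifies $m_1$ separately. Route (ii) always does, by (2) with $D$ in place of $Z$ and Assumption 3. Route (i) implies that $E[Y_1-m_1(D_1)\mid Z]$ is constant when $Y_1$ and $m_1(D_1)$ are integrable. It then identifies $m_1$ under the usual completeness condition that $E[b(D_1)\mid Z]=0$ implies $b(D_1)=0$ (Newey & Powell, 2003). Completeness also implies Assumption 4, as is seen by centering $\arctan b(D_1)$. Hence, *at every complete, non-exceptional design, $m_1$ is point identified without knowledge of the route.*

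For linear effects, completeness is unnecessary and a single moment condition suffices. Let $m_t(d)=\delta_td$, $\delta=(\delta_0,\delta_1)^\top$ and $L=(-D_0,D_1)^\top$. Under either weak form, Proposition 2 gives

$$E\big[\nabla Y_1-\nabla\tilde Y_1-(L-\tilde L)^\top\delta\ \big|\ C\big]=0.\tag{7}$$

Let $\lambda=\mathrm{Cov}(Z,D_1)/\mathrm{Var}(Z)$ be Huber's persistence factor. Using only the instrument $Z-\tilde Z$ in (7) returns

$$\beta_{\mathrm{TWFE}}=\lambda\delta_1+(1-\lambda)\delta_0,$$

which is the weighting in Theorem 1 of Argañaraz et al. (2026).

**Proposition 4** (Time-varying linear effects). *Suppose that effects are linear, one of the weak forms holds, and $E[e^{\epsilon|D_t|}]<\infty$ for $t=0,1$ and some $\epsilon>0$.*

*(a) If the first-stage residual $D_1-\lambda Z$ is not independent of $Z$, then $\delta$ is the unique solution of (7).*

*(b) If it is independent of $Z$, the routes agree on a function of $\delta$ if and only if that function depends on $\delta$ only through $\beta_{\mathrm{TWFE}}$.*

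*Proof.* (a) Suppose that two solutions differ by $(c_0,c_1)\neq0$. Then $B=c_1D_1-c_0D_0$ satisfies $E[B-\tilde B\mid C]=0$. If $c_0=c_1$, this says that $Z=\tilde Z$ almost surely, which is false. Hence $B$ is a nonzero multiple of $M=D_0+wZ$ for some $w$. Since $M+\tilde M$ is a function of $C$,

$$E\big[(M-\tilde M)(M+\tilde M)^{k-1}\mid Z\big]=0\qquad\text{for all }k\geq1.$$

Expanding the product expresses $E[M^k\mid Z]$ as a linear combination, with constant coefficients, of the $E[M^j\mid Z]$ with $j<k$. By induction, all conditional moments of $M$ are constant. The exponential moment makes the distribution of $M$ determined by its moments, so $M\perp Z$. Then $\mathrm{Cov}(M,Z)=0$ forces $w=1-\lambda$. Thus $M=D_1-\lambda Z$, contrary to the hypothesis.

(b) Proposition 1 with $\theta=0$ and $w=1-\lambda$ makes any $\delta$ under route (i) equivalent to any $\delta+c(-\lambda,1-\lambda)^\top$ under route (ii). These lines are the level sets of $\lambda\delta_1+(1-\lambda)\delta_0$, which TWFE identifies under both routes. ∎

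For a random sample and a bounded instrument function $h$ with values in $\mathbb R^2$, condition (7) suggests

$$\hat\delta=\Big(\sum_{j\neq k}h(C_{jk})(L_j-L_k)^\top\Big)^{-1}\sum_{j\ne k}h(C_{jk})(\nabla Y_{1,j}-\nabla Y_{1,k}).$$

Both sums are proportional to U-statistics. If outcomes have finite variance and $E[h(C)(L-\tilde L)^\top]$ is nonsingular, $\hat\delta$ is $\sqrt n$-consistent and asymptotically normal under either route (Hoeffding, 1948). In case (a), a suitable $h$ exists and depends only on the design. With $H=E[L-\tilde L\mid C]$, the choice $h=H/(1+\|H\|)$ makes that matrix positive definite. Simpler instruments can also work.

**Example 2** (Huber's counterexample revisited). In Example 5 of Huber (2026), $D_t=U+W_t$ with independent components. The slopes are $\delta_0=1$ and $\delta_1=0$, and TWFE equals $1/2$. Let the shocks be identically distributed with fourth cumulant $k_4$, and let all variables have finite fourth moments. Put

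$$M=(D_0+D_1)/2,\qquad Q=(Z^2-E[Z^2])(M-E[M]).$$

Then $\mathrm{Cov}(Q,\nabla\eta_1)=0$ under either weak form. For route (ii) this is immediate. For route (i), $Q$ is a function of the shocks plus $(Z^2-E[Z^2])(U-E[U])$, and both terms are uncorrelated with each $\eta_t$.

Exchangeability of $D_0$ and $D_1$ gives $\mathrm{Cov}(Q,Z)=\mathrm{Cov}(M,Z)=0$, and direct calculation gives $\mathrm{Cov}(Q,M)=k_4/2$. Moreover,

$$\nabla Y_1=\tfrac12(\delta_0+\delta_1)Z+(\delta_1-\delta_0)M+\nabla\eta_1.$$

Whenever $k_4\neq0$, we therefore have the DR formula

$$\delta_1=\beta_{\mathrm{TWFE}}+\frac{\mathrm{Cov}(Q,\nabla Y_1)}{2\,\mathrm{Cov}(Q,M)}.$$

In Huber's example it gives $1/2-1/2=0$, the true effect.

One might hope that the weak forms also suffice for Proposition 3. The next example, built on the moment-indeterminate densities of Stieltjes and Heyde (1963), shows that they do not.

**Example 3** (Parallel trends in means is not enough). Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $Z$ be standard normal, and let $N$ given $Z=z$ have density

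$$p_z(n)=\varphi(n)\big(1+\Phi(z)\sin2\pi n\big).$$

Let $U$ be standard normal and independent of $(N,Z)$. Put $M=U+N$, $D_0=M-\kappa_{1,1/2}(Z)$ and $D_1=D_0+Z$. Both $p_z$ and $\varphi$ satisfy $e^np(n)=e^{1/2}p(n-1)$. Hence

$$e^{x}\!\int\varphi(u)p_z(x-u)\,du=e\!\int\varphi(u-1)p_z(x-u-1)\,du=\int e^{2u-1}\varphi(u)p_z(x-u)\,du,$$

so that $E[e^{2U-1}\mid D]=e^M=(e^{D_0}+e^{D_1})/2$.

The outcomes $Y_0=0$ and $Y_1=e^{2U-1}$ thus satisfy route (i) with no effects, and the weak form of route (ii) with $m_1=-m_0=\psi_1/2$. Yet

$$\big|E[e^{isD_0}\mid Z=z]\big|^2=e^{-2s^2}\big(1+\Phi(z)^2e^{-4\pi^2}\sinh^2 2\pi s\big)$$

depends on $z$. The conditional distributions of $D_0$ are therefore not translates of one another, and the design is not exceptional.

## 5 A Third Period and Unit-Specific Effects

Jointly normal treatments with $\lambda\notin\{0,1\}$ form an exceptional design, so the two-period obstacle covers an important case. It cannot, however, arise for several pairs of periods in a mutually consistent way.

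**Proposition 5** (No exceptional designs with three periods). *Let $T\ge2$.*

*(a) The routes agree on $m_t$ for every period $t$ in which Assumption 4 holds.*

*(b) Suppose that effects are linear, second moments are finite, one of the weak forms holds, and $\mathrm{Cov}(Z,D_t)\ne0$. Then for some period $s$, determined by the design, $\delta_t$ is the coefficient on $D_t$ in the population two-stage least squares regression of $Y_t-Y_s$ on $(1,D_t,D_s)$ with instruments $(1,Z)$.*

*Proof.* (a) Take equivalent structures and define $b_t$ as before. Under route (i), each $\eta_t-\eta_s$ is independent of the whole vector $Z$. Cancelling the characteristic function of $V_t-V_s$, as in Step 1 above, gives

$$b_t(D_t)-b_s(D_s)\perp Z\qquad\text{for all }s\ne t.\tag{8}$$

Suppose that $b_s$ and $b_t$ are both nonzero. By Proposition 3(a) applied to these two periods, $b_t$ is injective. Moreover, the variable in (8) is an injective function of $D_t+g(D_t-D_s)$, where $g(z)=\kappa_{\theta,w}(z)-z$ is nonconstant because $w\neq1$. Thus $D_t+g(D_t-D_s)\perp Z$.

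Let $r$ be a third period. If $b_r\neq0$, the same argument gives $D_t+\bar g(D_t-D_r)\perp Z$ for a continuous $\bar g$. If $b_r=0$, then (8) and the injectivity of $b_t$ give this with $\bar g=0$. By (2), $g(D_t-D_s)-\bar g(D_t-D_r)$ is almost surely constant. Assumption 3 and continuity then make $g$ constant, a contradiction.

Hence at most one $b_t$ is nonzero. By (8) it satisfies $b_t(D_t)\perp Z$, so Assumption 4 fails in that period.

(b) Let $\pi_t=\mathrm{Cov}(Z,D_t)\in\mathbb R^T$. Either weak form gives

$$\mathrm{Cov}(Z,Y_t-Y_s)=\delta_t\pi_t-\delta_s\pi_s.$$

The vectors $\pi_j-\pi_{j-1}$ are the columns of $\mathrm{Var}(Z)$, which has rank $T\geq2$ by Assumption 3. The $\pi_j$ therefore cannot all be multiples of $\pi_t$. Any $s$ for which $\pi_s$ is not such a multiple satisfies the rank condition. ∎

Some relevance condition is unavoidable. If $D_t\perp Z$, then $D_t$ itself can serve as the route (i) confounder, and any function of it can be moved between $m_t$ and $\eta_t$.

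Finally, we drop (1) and let the dose-response function vary across units. The *heterogeneous route (i)* is the nonseparable version of Huber's Model B:

$$D_t=U+W_t,\qquad Y_t(d)=F_t(d,U,V),\qquad(U,V)\perp(W_0,\dots,W_T).$$

The estimand is $m_t(d)=E[Y_t(d)-Y_t(0)]$. We assume that it is continuous and that observed and potential outcomes are integrable.

**Proposition 6** (Unit-specific effects).

*(a) Let $T=1$. Suppose the design is generated by independent $U,W_0,W_1$ with positive continuous densities, and the log densities of the shocks are Lipschitz. Then some heterogeneous route (i) structure with $m_1\ne0$ is equivalent to a route (ii) structure in which the treatment has no effect on any unit.*

*(b) Let $T\geq2$. Take a heterogeneous route (i) structure with mutually independent shocks, each with a positive density and a characteristic function that vanishes on no interval. Suppose the data also satisfy*

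$$E[Y_t-Y_s\mid D]=m_t^{\mathrm{ii}}(D_t)-m_s^{\mathrm{ii}}(D_s)+c_{st}\qquad\text{for all }s\neq t,\tag{9}$$

*with constants $c_{st}$ and continuous functions $m_t^{\mathrm{ii}}$ vanishing at zero. Then $m_t=m_t^{\mathrm{ii}}$ for all $t$.*

Part (a) covers logistic, Laplace and Student shocks, so it reaches well beyond the exceptional designs. Condition (9) holds under route (ii), and also under its heterogeneous version $Y_t(d)=G_t(d,V_t)+U$ with $V_t\perp(U,D)$. The proof of (b) uses the third treatment as a proxy for the confounder, an idea taken from Miao, Geng, and Tchetgen Tchetgen (2018) and Deaner (2018).

*Proof.* Part (a) is proved in Appendix B. For (b), take distinct periods $r,s,t$ and let $\mu_t(d,u)=E[F_t(d,u,V)\mid U=u]$. Then $E[Y_t\mid D,U]=\mu_t(D_t,U)$. By (9), the integrable variable

$$\rho=\mu_t(D_t,U)-\mu_s(D_s,U)-m_t^{\mathrm{ii}}(D_t)+m_s^{\mathrm{ii}}(D_s)-c_{st}$$

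has mean zero given $D$. Since $W_r\perp(D_s,D_t,U)$, for all real $a_1,a_2,a_3$,

$$0=E\big[\rho\,e^{i(a_1D_s+a_2D_t+a_3D_r)}\big]=E\big[\rho\,e^{i(a_1D_s+a_2D_t+a_3U)}\big]\,E\big[e^{ia_3W_r}\big].$$

The first factor on the right vanishes on a dense set, and hence everywhere. As $\rho$ is a function of $(D_s,D_t,U)$, uniqueness of Fourier transforms gives $\rho=0$ almost surely.

Given $U$, the pair $(D_s,D_t)$ has a positive density. For almost every $(d_s,d_t)$, the identity $\rho=0$ therefore holds at almost every value of $U$. Integrating over the marginal distribution of $U$ gives

$$E[Y_t(d_t)]-E[Y_s(d_s)]=m_t^{\mathrm{ii}}(d_t)-m_s^{\mathrm{ii}}(d_s)+c_{st}.$$

Continuity and the normalization at zero complete the proof. ∎

Table 1 collects the results.

**Table 1.** *When the two routes agree*

| Treatment effect | Two periods | Three or more periods |
|---|---|---|
| Linear, constant over time | Always (Huber, 2026) | Always |
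| Nonlinear, constant over time | Always | Always |
| Linear, time-varying | On both slopes iff $D_1-\lambda Z\not\perp Z$ | On $\delta_t$ if $\mathrm{Cov}(Z,D_t)\ne0$ |
| Nonlinear, time-varying | Given relevance, iff the design is not exceptional | Always, given relevance |
| Also unit-specific | Conflict at every design of Proposition 6(a) | With independent shocks as in Proposition 6(b) |

## 6 Conclusion

Structural DR is not confined to constant linear effects. With a dose-response function that is common to all units and a relevant treatment change, the only two-period obstacle is independence between that change and an arithmetic or exponential mean of the treatments. A third period removes the obstacle.

For applied work with time-varying linear effects, the results suggest two-stage least squares with all treatment changes as instruments when three periods are available. With two periods, one should first check whether the first-stage residual depends on the treatment change. If it does not, the TWFE combination of the slopes is all that can be learned without choosing a route.

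Our results are pointwise in the design. Instruments will be weak near exceptional designs, and we have not studied uniform inference there or rates for nonlinear responses. We have also not characterized agreement when unit-specific effects are combined with serially dependent shocks.

## Appendix A: Pair-Symmetric Functions of the Treatments

**Proposition 7** (Differential form of pair symmetry). *Let $T=1$ and $\beta\in C^2(\mathbb R^2)$. If $B=\beta(D_0,Z)$ is pair-symmetric, then $K=\beta_{xz}\beta_x-\beta_z\beta_{xx}$ vanishes on $\mathbb R^2$.*

*Proof.* The map $\Psi(x,z)=(\beta(x,z),z)$ has Jacobian determinant $\beta_x$. Cover $\{\beta_x\ne0\}$ by countably many open sets $O_j$, each mapped by $\Psi$ onto an open set $P_j$ with a $C^2$ inverse $(y,z)\mapsto(\xi_j(y,z),z)$. By Sard's theorem, $\mathcal N=\Psi(\{\beta_x=0\})$ is Lebesgue null.

The set

$$\Gamma=\big\{(p+q,\ z,\ \tilde z,\ \beta(q,\tilde z),\ \beta(p,z)):\ p,q,z,\tilde z\in\mathbb R\big\}$$

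is $\sigma$-compact, hence Borel, and it always contains $(C,\tilde B,B)$. By pair symmetry, it contains $(C,B,\tilde B)$ almost surely. By Assumption 3, this holds for Lebesgue-almost every value of $(D_0,Z,\tilde D_0,\tilde Z)$.

Fix $j$ and change variables on $O_j\times O_j$. For almost every $(y,z,\tilde y,\tilde z)\in P_j\times P_j$, there are $p,q$ with

$$p+q=\xi_j(y,z)+\xi_j(\tilde y,\tilde z),\qquad\Psi(p,z)=(\tilde y,z),\qquad\Psi(q,\tilde z)=(y,\tilde z).$$

Outside a further null set, neither $(\tilde y,z)$ nor $(y,\tilde z)$ lies in $\mathcal N$. Then $(p,z)\in O_k$ and $(q,\tilde z)\in O_l$ for some $k,l$. Up to a null set, $P_j\times P_j$ is therefore covered by the zero sets of the countably many $C^2$ functions

$$G_{kl}=\xi_j(y,z)+\xi_j(\tilde y,\tilde z)-\xi_k(\tilde y,z)-\xi_l(y,\tilde z),$$

each defined on an open subset of $\mathbb R^4$.

The gradient of a $C^1$ function vanishes almost everywhere on its zero set, because the zeros with nonzero gradient form a hypersurface. Applying this to $G_{kl}$ and then to $\partial_zG_{kl}$ shows that $\partial_y\partial_zG_{kl}=0$ almost everywhere on $\{G_{kl}=0\}$. Only the first term of $G_{kl}$ involves both $y$ and $z$. Hence $\partial_y\partial_z\xi_j=0$ almost everywhere on $P_j$, and everywhere by continuity.

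Implicit differentiation gives $\partial_z\xi_j=-\beta_z/\beta_x$ and $\partial_y\partial_z\xi_j=-K/\beta_x^3$. Thus $K=0$ on $\{\beta_x\neq0\}$ and on its closure. On the remaining open set, $\beta_x$ and $\beta_{xx}$ both vanish, so $K=0$ there as well. ∎

## Appendix B: Proof of Proposition 6(a)

Let $f_U,f_0,f_1$ be the three densities. For a continuous, compactly supported $k\geq0$, define

$$\alpha_0(d,u)=\frac{k(u)}{f_U(u)}\,\frac{f_0(d-u-1)}{f_0(d-u)},\qquad\alpha_1(d,u)=\frac{k(u-1)}{f_U(u)}\,\frac{f_1(d-u+1)}{f_1(d-u)}.$$

A shift of the integration variable gives

$$\int k(u)f_0(d_0-u-1)f_1(d_1-u)\,du=\int k(u-1)f_0(d_0-u)f_1(d_1-u+1)\,du.$$

Dividing by the density of $D$ shows that $E[\alpha_0(D_0,U)\mid D]=E[\alpha_1(D_1,U)\mid D]$. Call this common value $a(D)$.

The continuous ratio $\ell(x)=f_1(x+1)/f_1(x)$ is not constant. Otherwise integration would give $\ell=1$, and a density cannot be periodic. Therefore

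$$E[\alpha_1(d,U)]=\int k(u-1)\,\ell(d-u)\,du$$

is nonconstant in $d$ if $k\neq0$ has sufficiently small support. The Lipschitz condition makes both $\alpha_t$ bounded. Rescale $k$ so that $0\le\alpha_t\le1/4$.

Let $g_0(y)=e^{-|y|}/2$ and $g_1(y)=g_0(y-1)$, and put

$$q_x=\tfrac12(1-x)g_0+\tfrac12(1+x)g_1.$$

Since $e^{-1}\le g_1/g_0\le e$, the function $q_x$ is a density for $|x|\le2$, with mean $(1+x)/2$. Suppose that, given $D$ and a random pair $(\zeta_0,\zeta_1)$, the outcomes are independent with densities $q_{\zeta_0}$ and $q_{\zeta_1}$. As $q_x$ is affine in $x$, their joint density given $D$ depends only on

$$\big(E[\zeta_0\mid D],\ E[\zeta_1\mid D],\ E[\zeta_0\zeta_1\mid D]\big).\tag{10}$$

It remains to match (10) across the two routes.

*Route (ii).* Let $A\in\{0,1\}$ with $\Pr(A=1\mid D)=(1+a(D))/2$. Set $Y_t(d)=A+V_t$, where the $V_t$ are i.i.d. with density $g_0$ and independent of $(A,D)$. The treatment has no effect. Here $\zeta_0=\zeta_1=2A-1$, so (10) equals $(a(D),a(D),1)$.

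*Heterogeneous route (i).* Let an independent variable $J$ select, each with probability $1/4$, one of the following values of $(\zeta_0,\zeta_1)$ at doses $(d_0,d_1)$:

$$(4\alpha_0(d_0,U),\,0),\qquad(0,\,4\alpha_1(d_1,U)),\qquad(\sqrt2,\sqrt2),\qquad(-\sqrt2,-\sqrt2).$$

Each $\zeta_t$ depends only on $(d_t,U,J)$. Let $Y_t(d_t)$ be the quantile function of $q_{\zeta_t}$ evaluated at an independent, period-specific uniform variable. Let $V$ collect $J$ and the two uniform variables. This is a heterogeneous route (i) structure, and (10) again equals $(a(D),a(D),1)$.

The two structures are therefore equivalent. In the second, $E[Y_1(d)]=(1+E[\alpha_1(d,U)])/2$ is not constant in $d$. ∎
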